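\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pa}{(\mathcal{P}^{\alpha})}
\newcommand{\Pint}{(\mathcal{P}^{\alpha}_{\mathrm{int}})}
\newcommand{\Hyp}[1]{(\mathcal{H}_{#1})}

\title{A Direct Proof of the Existence of Lagrange Multipliers\\ for Relaxed Optimal Control of Semilinear Obstacle Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the multiplier theorem of Osmani, Haddou and Bensalem for relaxed optimal control of a semilinear obstacle problem. It uses one linear elliptic equation and one separation of a point from a convex set, with no penalization and no abstract multiplier rule. The original statement needs a correction: the relaxed constraint is defined pointwise, while the proof and the optimality system use its integral. We prove the theorem for the integral constraint, in every dimension and under weaker assumptions, and we show that it is false for the pointwise one. For the pointwise constraint with unconstrained control, we obtain explicit function-valued multipliers.
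\end{abstract}

\section{INTRODUCTION}

This paper deals with first-order conditions for the optimal control of a semilinear obstacle problem. The complementarity constraint can prevent the existence of Lagrange multipliers \cite{BM}, so it is usual to relax it. Bergounioux \cite{B} obtained multipliers for a relaxed semilinear problem by combining penalization with mathematical programming. Osmani, Haddou and Bensalem \cite{OHB} followed the same plan for a relaxation built on the function $s/(s+\alpha)$. Their main result \cite[Theorems 6.3 and 6.4]{OHB} gives a function $q_\alpha$ for the state equation and a number $r_\alpha\ge0$ for the relaxed constraint. They penalize the state equation in the manner of Barbu \cite{Barbu}, study the convergence of the penalized solutions and adjoint states, apply the theorem of Zowe and Kurcyusz \cite{ZK}, estimate the two penalized multipliers, and pass to the limit.

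The relaxed constraint has two different meanings in \cite{OHB}. In Section 3 there, it holds almost everywhere. From Section 5.2 on, including in the optimality system, only its integral over the domain appears. With the first meaning the theorem is false (Proposition \ref{counter}), so we cannot prove it as literally printed. We prove it with the second meaning, for a general closed convex set of controls (Theorem \ref{main}).

Our argument rests on one observation: an error in the state equation can be removed by \emph{increasing} both the state and the obstacle reaction, by amounts of the size of the error. The sign constraints survive this correction, and it requires only a linear equation. It replaces both the penalization and the Zowe--Kurcyusz theorem. The splitting into positive and negative parts behind it is used in the proof of \cite[Theorem 6.4]{OHB} to check a linear qualification condition; we apply it to the nonlinear equation itself. The test point $(0,-(f+\omega_\alpha),0)$ is adapted from the proof of \cite[Theorem 6.1]{OHB}. Deriving multipliers by separation is classical, see for instance \cite{L}.

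Section 2 fixes the notation. Section 3 describes the two relaxed problems, the optimality system and the counterexample. The proof of the main theorem occupies Sections 4 and 5.1. In Section 5.2, which that proof does not use, we return to the pointwise constraint.

\section{PROBLEM SETTING}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded open set with smooth boundary. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and of its Cartesian powers, $\langle\cdot,\cdot\rangle$ for the scalar product, and $h^\pm=\max(\pm h,0)$. We set
\[
\X=H^2(\Omega)\cap H^1_0(\Omega),\qquad \tilde K=\{y\in\X\mid y\ge0\}.
\]
The operator $A$ is associated with the form
\[
a(y,z)=\int_\Omega\Big(\sum_{i,j}a_{ij}\,\partial_iy\,\partial_jz+\sum_i b_i\,(\partial_iy)\,z+cyz\Big)dx,
\]
where the $a_{ij}$ are Lipschitz continuous, $b_i,c\in L^\infty(\Omega)$, $c\ge0$, and $a$ is coercive on $H^1_0(\Omega)$. We use the following classical facts:
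\begin{equation}\label{ell}
A:\X\to L^2(\Omega)\text{ is an isomorphism},\qquad Az\ge0\ \Longrightarrow\ z\ge0 .
\end{equation}
The first is the Lax--Milgram theorem with $H^2$ regularity \cite[Theorem 8.12]{GT}. The second follows from $a(z^-,z^-)=-\langle Az,z^-\rangle\le0$.

The function $g$ is $C^1$ with $0\le g'\le\beta$ (see Remark \ref{unb} for unbounded $g'$). By the Lipschitz bound and dominated convergence, for $y,w\in L^2(\Omega)$ and $t\downarrow0$,
\begin{equation}\label{dg}
g\big(y+tw+o(t)\big)=g(y)+t\,g'(y)w+o(t)\quad\text{in }L^2(\Omega).
\end{equation}
Let $f,z_d,v_d\in L^2(\Omega)$ and $\nu>0$, and let $U_{ad}\subset L^2(\Omega)$ be nonempty, closed and convex. For a triple $u=(y,v,\xi)$, made of the state, the control and the obstacle reaction, we put
\[
J(u)=\frac12\|y-z_d\|^2+\frac\nu2\|v-v_d\|^2,\qquad T(u)=Ay+g(y)-f-v-\xi .
\]
As in \cite{OHB}, the obstacle is taken to be $0$. The control problem is to minimize $J(u)$ subject to $T(u)=0$, $y\in\tilde K$, $v\in U_{ad}$, $\xi\ge0$ and $\langle y,\xi\rangle=0$.

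\section{THE RELAXED PROBLEMS}

Fix $\alpha>0$ and $R>0$. The function $\theta(s)=s/(s+\alpha)$ is concave on $\R^+$, its derivative $\theta'(s)=\alpha/(s+\alpha)^2$ is positive and bounded, and
\begin{equation}\label{theta}
\theta(s)+\theta(t)-1=\frac{st-\alpha^2}{(s+\alpha)(t+\alpha)} .
\end{equation}
We set
\begin{gather*}
V_{ad}=\{\xi\in L^2(\Omega)\mid \xi\ge0,\ \|\xi\|\le R\},\qquad \C=\tilde K\times U_{ad}\times V_{ad},\\
\Phi(u)=\int_\Omega\big(\theta(y)+\theta(\xi)-1\big)\,dx .
\end{gather*}
The two meanings of the relaxed constraint give the problems
\begin{align*}
&\min\{J(u)\mid u\in\C,\ T(u)=0,\ \theta(y)+\theta(\xi)\le1\text{ a.e.}\},\tag*{$\Pa$}\\
&\min\{J(u)\mid u\in\C,\ T(u)=0,\ \Phi(u)\le0\}.\tag*{$\Pint$}
\end{align*}
The constraint $\Phi\le0$ is the one to which the multiplier rule is applied in \cite[Section 5.2]{OHB}. Local solutions are understood for the norm of $L^2(\Omega)^3$.

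\subsection{The optimality system}

Let $u_\alpha=(y_\alpha,v_\alpha,\xi_\alpha)$ be feasible for one of these problems, so that $\Phi(u_\alpha)\le0$. Put
\[
L=A+g'(y_\alpha),\qquad \omega_\alpha=g'(y_\alpha)y_\alpha-g(y_\alpha).
\]
The adjoint state $p_\alpha\in H^1_0(\Omega)$ is the solution of $A^*p_\alpha+g'(y_\alpha)p_\alpha=y_\alpha-z_d$. Thus $\langle p_\alpha,Lw\rangle=\langle y_\alpha-z_d,w\rangle$ for $w\in\X$. The optimality system of \cite{OHB}, for $(q_\alpha,r_\alpha)\in L^2(\Omega)\times\R^+$, is
\begin{align}
\forall y\in\tilde K\qquad&\langle p_\alpha+q_\alpha,L(y-y_\alpha)\rangle+r_\alpha\langle\theta'(y_\alpha),y-y_\alpha\rangle\ge0,\label{o1}\\
\forall v\in U_{ad}\qquad&\langle\nu(v_\alpha-v_d)-q_\alpha,v-v_\alpha\rangle\ge0,\label{o2}\\
\forall \xi\in V_{ad}\qquad&\langle r_\alpha\theta'(\xi_\alpha)-q_\alpha,\xi-\xi_\alpha\rangle\ge0,\label{o3}\\
&r_\alpha\Phi(u_\alpha)=0.\label{o4}
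\end{align}
We introduce the affine approximations of $J-J(u_\alpha)$, $T$ and $\Phi$ at $u_\alpha$:
\begin{align*}
j(u)&=\langle y_\alpha-z_d,y-y_\alpha\rangle+\nu\langle v_\alpha-v_d,v-v_\alpha\rangle,\\
E(u)&=L(y-y_\alpha)-(v-v_\alpha)-(\xi-\xi_\alpha)=Ly-f-\omega_\alpha-v-\xi,\\
\ell(u)&=\Phi(u_\alpha)+\langle\theta'(y_\alpha),y-y_\alpha\rangle+\langle\theta'(\xi_\alpha),\xi-\xi_\alpha\rangle .
\end{align*}
Then \eqref{o1}--\eqref{o4} is equivalent to the single inequality
\begin{equation}\label{one}
\forall u\in\C\qquad j(u)+\langle q_\alpha,E(u)\rangle+r_\alpha\ell(u)\ge0 .
\end{equation}
Indeed, \eqref{one} is the sum of the four relations. Conversely, $u=u_\alpha$ in \eqref{one} gives \eqref{o4}, and changing one component of $u_\alpha$ at a time gives the other three.

\subsection{Qualification assumptions}

The assumptions of \cite{OHB} are the following, where $\mathrm{Int}_\infty$ denotes the $L^\infty$-interior.
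\begin{itemize}
\item[$\Hyp1$] If $\Phi(u_\alpha)=0$, then $g'$ is locally Lipschitz and $-(f+\omega_\alpha)\in\mathrm{Int}_\infty(U_{ad})$.
\item[$\Hyp2$] There are $p\in[1,\infty]$, $\rho>0$ and a family $y_\varepsilon\to y_\alpha$ in $L^2(\Omega)$ such that, with $\omega_\varepsilon=g'(y_\varepsilon)y_\varepsilon-g(y_\varepsilon)$, the equation
\[
Ay+g'(y_\varepsilon)y=f+\omega_\varepsilon+v+\xi-\rho\chi
\]
has a solution $(y,v,\xi)\in\C$ whenever $\varepsilon$ is small and $\|\chi\|_{L^p(\Omega)}\le1$. These solutions are bounded independently of $\varepsilon$ and $\chi$.
\item[$\Hyp3$] The property in $\Hyp2$ holds with $p=2$, $y_\varepsilon=y_\alpha$ and a fixed $v=v_0\in\mathrm{Int}_\infty(U_{ad})$.
\end{itemize}
In \cite{OHB}, the $y_\varepsilon$ are the penalized approximations of $y_\alpha$. As we have no penalized problem, we state $\Hyp2$ for an arbitrary approximating family, and $\Hyp3$ becomes a special case.

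Theorem 6.4 of \cite{OHB} asserts \eqref{o1}--\eqref{o4} under $\Hyp1$ and $\Hyp3$. Theorem 6.3 there asserts it under $\Hyp1$ and $\Hyp2$, with $q_\alpha\in L^{p'}(\Omega)$, $1/p+1/p'=1$, and only for variations $L(y-y_\alpha)$, $v-v_\alpha$, $\xi-\xi_\alpha$ in $L^p(\Omega)$. The equation in $\Hyp2$ forces $\chi\in L^2(\Omega)$, so $\Hyp2$ can hold only for $p\ge2$. Then $L^2(\Omega)\subset L^{p'}(\Omega)$, and a multiplier in $L^2(\Omega)$ gives both conclusions.

\subsection{A counterexample for the pointwise constraint}

\begin{Proposition}\label{counter}
Let $\Omega=\,]0,\pi[$, $Ay=-y''$, $g=0$, $f=v_d=0$, $z_d(x)=\sin x$ and $U_{ad}=L^2(\Omega)$. For every $\alpha\in\,]0,1[$ and $R\ge\|z_d\|$, problem $\Pa$ has a solution. Every solution satisfies $\Hyp1$--$\Hyp3$, and none satisfies \eqref{o1}--\eqref{o4} with $(q_\alpha,r_\alpha)\in L^2(\Omega)\times\R^+$.
\end{Proposition}

\begin{proof}
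By \eqref{theta}, the pointwise constraint reads $y\xi\le\alpha^2$. The origin is feasible, and a minimizing sequence is bounded in $\X\times L^2(\Omega)^2$. Along a weakly convergent subsequence the states converge uniformly, so the products $y\xi$ converge weakly to the product of the limits. The limit is therefore feasible, and it is optimal by lower semicontinuity.

Let $u_\alpha$ be any solution. Assumption $\Hyp1$ is clear. For $\Hyp2$ and $\Hyp3$, where $y_\varepsilon$ plays no role since $g=0$, take $p=2$, $\rho=R$ and $(y,v,\xi)=(RA^{-1}\chi^-,0,R\chi^+)$.

As $y_\alpha\in C^1([0,\pi])$ vanishes at $0$, we have $y_\alpha(x)\le Cx$. If $y_\alpha\xi_\alpha=\alpha^2$ held almost everywhere, then $\xi_\alpha\ge\alpha^2/(Cx)$ would not be in $L^2(\Omega)$. Hence $\Phi(u_\alpha)<0$.

Suppose that the system holds. Then $r_\alpha=0$. The point $u=(z_d,0,z_d)$ lies in $\C$ and $E(u)=0$, so \eqref{one} gives
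\[
0\le j(u)=-\|y_\alpha-z_d\|^2-\nu\|v_\alpha\|^2 .
\]
Thus $v_\alpha=0$ and $y_\alpha=\xi_\alpha=\sin x$, which violates $y_\alpha\xi_\alpha\le\alpha^2$ near $\pi/2$.
\end{proof}

\section{CORRECTION OF THE STATE EQUATION}

The first lemma treats the state equation and its linearization together.

\begin{Lemma}\label{corr}
There is a constant $k$ with the following property. Let $F$ be $T$ or $E$. For every $u=(y,v,\xi)\in\C$ and $e\in L^2(\Omega)$, there is $\hat u=(y+z,v,\xi+\eta)$ such that
\[
z\in\tilde K,\qquad \eta\ge0,\qquad F(\hat u)=F(u)+e,\qquad \|\hat u-u\|\le k\|e\| .
\]
\end{Lemma}

\begin{proof}
Let $z=A^{-1}e^+$, which lies in $\tilde K$ by \eqref{ell}. Put $d=g(y+z)-g(y)$ if $F=T$, and $d=g'(y_\alpha)z$ if $F=E$. In both cases $0\le d\le\beta z$. With $\eta=e^-+d$, we get $F(\hat u)-F(u)=Az+d-\eta=e$. The estimate follows from the boundedness of $A^{-1}$.
\end{proof}

Let $\C^\circ=\{(y,v,\xi)\in\C\mid\|\xi\|<R\}$ and
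\[
M=\big\{(E(u),s_1,s_2)\ \big|\ u\in\C^\circ,\ s_1>j(u),\ s_2>\ell(u)\big\}\subset L^2(\Omega)\times\R^2 .
\]
This set is nonempty. It is convex because $\C^\circ$ is convex and $E$, $j$, $\ell$ are affine.

\begin{Lemma}\label{open}
The set $M$ is open. If $u_\alpha$ is a local solution of $\Pint$, then $0\notin M$.
\end{Lemma}

\begin{proof}
Let $u\in\C^\circ$, $s_1>j(u)$ and $s_2>\ell(u)$. Lemma \ref{corr} with $F=E$ gives $\hat u$ with $E(\hat u)=E(u)+e$. The functions $\|\xi\|$, $j$ and $\ell$ are continuous on $L^2(\Omega)^3$. So the three strict inequalities persist at $\hat u$ when $\|e\|$ is small and $s_1,s_2$ are slightly changed. Hence $M$ is open.

Suppose that $0\in M$. Then some $u=(y,v,\xi)\in\C^\circ$ satisfies $E(u)=0$, $j(u)<0$ and $\ell(u)<0$. For $0<t<1$, the point $u_t=u_\alpha+t(u-u_\alpha)$ lies in $\C$, and \eqref{dg} gives $T(u_t)=tE(u)+o(t)=o(t)$. Lemma \ref{corr} with $F=T$ and $e=-T(u_t)$ gives $\hat u_t=(\hat y_t,\hat v_t,\hat\xi_t)$ with
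\[
T(\hat u_t)=0,\qquad \hat y_t\in\tilde K,\qquad \hat v_t\in U_{ad},\qquad \hat\xi_t\ge0,\qquad \|\hat u_t-u_t\|=o(t).
\]
Since $\theta$ is concave, $\Phi(\hat u_t)\le\ell(\hat u_t)$. For small $t>0$ we therefore have
\begin{align*}
\|\hat\xi_t\|&\le R-t(R-\|\xi\|)+o(t)<R,\\
\Phi(\hat u_t)&\le(1-t)\Phi(u_\alpha)+t\,\ell(u)+o(t)<0,\\
J(\hat u_t)&=J(u_\alpha)+t\,j(u)+o(t)<J(u_\alpha).
\end{align*}
The points $\hat u_t$ are feasible and tend to $u_\alpha$, which contradicts local optimality.
\end{proof}

\section{OPTIMALITY CONDITIONS}

\subsection{The integral constraint}

We can now prove the main result.

\begin{Theorem}\label{main}
Let $u_\alpha$ be a local solution of $\Pint$. Assume one of the following:
\begin{itemize}
\item[(i)] $-(f+\omega_\alpha)\in U_{ad}$;
\item[(ii)] $\Hyp1$ holds, together with $\Hyp2$ or $\Hyp3$.
\end{itemize}
Then there is $(q_\alpha,r_\alpha)\in L^2(\Omega)\times\R^+$ satisfying \eqref{o1}--\eqref{o4}.
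\end{Theorem}

\begin{proof}
By Lemma \ref{open}, $M$ is an open convex set which does not contain $0$. The Hahn--Banach theorem gives $(q,\lambda,r)\in L^2(\Omega)\times\R^2$ such that
\begin{equation}\label{sep}
\forall(e,s_1,s_2)\in M\qquad\langle q,e\rangle+\lambda s_1+rs_2>0 .
\end{equation}
As $s_1$ and $s_2$ may be arbitrarily large, $\lambda\ge0$ and $r\ge0$. Letting $s_1\downarrow j(u)$ and $s_2\downarrow\ell(u)$, we obtain
\begin{equation}\label{fj}
\lambda j(u)+\langle q,E(u)\rangle+r\ell(u)\ge0
\end{equation}
on $\C^\circ$, and then on $\C$ (replace $\xi$ by $t\xi$ and let $t\uparrow1$). It remains to show that $\lambda>0$, since division by $\lambda$ then gives \eqref{one}.

\emph{Case (i).} The point $u_0=(0,-(f+\omega_\alpha),0)$ lies in $\C^\circ$ and $E(u_0)=0$. Moreover
\[
\ell(u_0)=\Phi(u_\alpha)-\langle\theta'(y_\alpha),y_\alpha\rangle-\langle\theta'(\xi_\alpha),\xi_\alpha\rangle<0 .
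\]
Indeed, the three terms are nonpositive, and if the last two vanish then $y_\alpha=\xi_\alpha=0$ and $\Phi(u_\alpha)=-|\Omega|$. So $(0,s_1,0)\in M$ for large $s_1$, and \eqref{sep} gives $\lambda>0$.

\emph{Case (ii).} If $\Phi(u_\alpha)=0$, then $\Hyp1$ implies (i). So let $\Phi(u_\alpha)<0$. Taking $u=u_\alpha$ in \eqref{fj} gives $r=0$. Suppose that $\lambda=0$. Choose $\chi=\tau\operatorname{sign}q$, with $\tau>0$ so small that $\|\chi\|_{L^p(\Omega)}\le1$, and let $u^\varepsilon=(y^\varepsilon,v^\varepsilon,\xi^\varepsilon)$ be given by $\Hyp2$. Then \eqref{fj} reads
\[
0\le\langle q,E(u^\varepsilon)\rangle=-\rho\tau\|q\|_{L^1(\Omega)}+\big\langle(g'(y_\alpha)-g'(y_\varepsilon))q,\,y^\varepsilon\big\rangle+\langle q,\omega_\varepsilon-\omega_\alpha\rangle .
\]
Since $g'$ is bounded and continuous, $g'(y_\varepsilon)q\to g'(y_\alpha)q$ and $\omega_\varepsilon\to\omega_\alpha$ in $L^2(\Omega)$. As $y^\varepsilon$ is bounded, the last two terms tend to $0$; under $\Hyp3$ they are absent. Hence $(q,\lambda,r)=0$, which contradicts \eqref{sep}.
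\end{proof}

\begin{Remark}
Case (i) needs no interior point of $U_{ad}$ and no Lipschitz condition on $g'$. It is automatic for $U_{ad}=L^2(\Omega)$, and it covers the linear case of \cite[Corollary 6.1]{OHB}. Like Theorems 6.3 and 6.4 of \cite{OHB}, Theorem \ref{main} takes a solution as given. We do not claim that $\Pint$ always has one.
\end{Remark}

\begin{Remark}\label{unb}
The proof in \cite{OHB} uses the embedding $\X\subset C(\bar\Omega)$, hence $n\le3$. In these dimensions, Theorem \ref{main} holds for every nondecreasing $C^1$ function $g$, provided the convergence in $\Hyp2$ is uniform, as it is in \cite{OHB}. To see this, let $m=\|y_\alpha\|_\infty+1$ and continue $g$ by its tangent lines outside $[-m,m]$. By \eqref{ell}, the feasible points of the modified problem that are near $u_\alpha$ satisfy $\|y\|_\infty\le m$. So $u_\alpha$ remains a local solution, while the assumptions and the optimality system are unchanged.
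\end{Remark}

\subsection{The pointwise constraint with $U_{ad}=L^2(\Omega)$}

If one keeps the pointwise constraint, Proposition \ref{counter} shows that $r_\alpha$ cannot in general be a number. We show that it can be taken to be a function when $U_{ad}=L^2(\Omega)$. This is the case announced at the end of \cite[Section 3]{OHB} and used in the computations there. The proof uses the invariance of $y\xi$ under the scaling $(y,\xi)\mapsto(sy,\xi/s)$.

\begin{Theorem}\label{point}
Let $U_{ad}=L^2(\Omega)$, let $u_\alpha$ be a local solution of $\Pa$, and put $q_\alpha=\nu(v_\alpha-v_d)$. There is a measurable function $r_\alpha\ge0$, with $r_\alpha\theta'(\xi_\alpha)\in L^2(\Omega)$, such that \eqref{o2} and \eqref{o3} hold,
\begin{equation}\label{pc}
r_\alpha\big(\theta(y_\alpha)+\theta(\xi_\alpha)-1\big)=0\quad\text{a.e. in }\Omega,
\end{equation}
and, for every $y\in\tilde K$ with $\xi_\alpha^2\,y\in L^2(\Omega)$,
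\begin{equation}\label{py}
\langle p_\alpha+q_\alpha,L(y-y_\alpha)\rangle+\int_\Omega r_\alpha\theta'(y_\alpha)(y-y_\alpha)\,dx\ge0 .
\end{equation}
\end{Theorem}

The restriction on $y$ makes the integral finite. It is void when $\xi_\alpha$ is bounded.

\begin{proof}
Call $(w,\eta)$ a \emph{tangent} if there are nonnegative pairs
\[
(y_t,\xi_t)=(y_\alpha,\xi_\alpha)+t(w,\eta)+o(t)\quad\text{in }\X\times L^2(\Omega),\qquad t\downarrow0,
\]
with $y_t\xi_t\le\alpha^2$. We define $v_t$ by the state equation. By \eqref{dg}, the derivative of $J$ along such a path is
\[
D(w,\eta)=\langle p_\alpha+q_\alpha,Lw\rangle-\langle q_\alpha,\eta\rangle,
\]
and it is nonnegative if $\|\xi_t\|\le R$ for small $t$.

Let $\kappa=R^{-2}D(y_\alpha,-\xi_\alpha)$ and $\sigma=q_\alpha-\kappa\xi_\alpha$. Scaling $(y_\alpha,\xi_\alpha)$ with $s=1\pm t$ shows that $\pm(y_\alpha,-\xi_\alpha)$ are tangents, that $\kappa\ge0$, and that $\kappa=0$ if $\|\xi_\alpha\|<R$. We claim that every tangent satisfies
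\begin{equation}\label{tan}
\langle p_\alpha+q_\alpha,Lw\rangle-\langle\sigma,\eta\rangle=D(w,\eta)+\kappa\langle\xi_\alpha,\eta\rangle\ge0 .
\end{equation}
This is clear if $\|\xi_\alpha\|<R$. Otherwise, scale the path with $s=\|\xi_t\|/R$. The new path is feasible and has tangent $(w,\eta)+R^{-2}\langle\xi_\alpha,\eta\rangle(y_\alpha,-\xi_\alpha)$, which gives \eqref{tan}.

Let $S=\{y_\alpha\xi_\alpha=\alpha^2\}$. For every measurable $B\subset\Omega$, straight paths give the tangents
\[
(0,-\xi_\alpha\mathbf 1_B)\qquad\text{and}\qquad\Big(0,\frac{\alpha^2-y_\alpha\xi_\alpha}{1+y_\alpha}\,\mathbf 1_B\Big).
\]
By \eqref{tan}, $\sigma^-=0$ on $\{\xi_\alpha>0\}\supset S$, and $\sigma^+=0$ outside $S$. We set $r_\alpha=\sigma^+/\theta'(\xi_\alpha)$. Then \eqref{pc} holds, \eqref{o2} is trivial, and for $\xi\in V_{ad}$,
\[
\langle r_\alpha\theta'(\xi_\alpha)-q_\alpha,\xi-\xi_\alpha\rangle=\langle\sigma^-,\xi\rangle+\kappa\big(R^2-\langle\xi_\alpha,\xi\rangle\big)\ge0 .
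\]

On $S$ we have $\theta'(y_\alpha)/\theta'(\xi_\alpha)=\xi_\alpha^2/\alpha^2$. Hence $r_\alpha\theta'(y_\alpha)=\mathbf 1_S\,\sigma\xi_\alpha^2/\alpha^2$ and $r_\alpha\theta'(y_\alpha)y_\alpha=\sigma\xi_\alpha$ in $\Omega$. Given $y$ as in the statement, put $y_t=y_\alpha+ty$ and $\xi_t=\min(\xi_\alpha,\alpha^2/y_t)$, with $\alpha^2/0=+\infty$. Where $\xi_t<\xi_\alpha$ we have $y_t>\alpha^2/\xi_\alpha$, and so
\[
\frac{\xi_\alpha-\xi_t}{t}=\frac{\xi_\alpha y_t-\alpha^2}{t\,y_t}\le\frac{\xi_\alpha y}{y_t}\le\frac{\xi_\alpha^2y}{\alpha^2}.
\]
The quotient $(\xi_\alpha-\xi_t)/t$ tends almost everywhere to $\mathbf 1_S\,\xi_\alpha^2y/\alpha^2$. By dominated convergence, $(y,-\mathbf 1_S\,\xi_\alpha^2y/\alpha^2)$ is a tangent. Adding \eqref{tan} for this tangent and for $(-y_\alpha,\xi_\alpha)$ gives \eqref{py}.
\end{proof}

\section{CONCLUSIONS}

For the integral constraint, the optimality system of \cite{OHB} follows from an explicit correction of the state equation and one separation argument. The multiplier $q_\alpha$ lies in $L^2(\Omega)$ in every dimension, and the condition $-(f+\omega_\alpha)\in U_{ad}$ alone is sufficient. For the pointwise constraint that system can fail, and a version with a function $r_\alpha$ holds when the control is unconstrained. We have not treated the pointwise constraint together with a general set $U_{ad}$.

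\end{document}
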